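# On the Global Rate of Triangular Normalization and of Newton's Method for Cholesky and Spectral Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained natural power iteration replaces orthogonalization by a normalizer built from the upper triangular part of a Gram matrix. Repeating the inverse form of this normalizer gives a rescaled Newton method for the Cholesky factorization, whose counterpart on the unit circle is Wilson's method for spectral factorization. We determine the global rate of these undamped iterations in exact arithmetic. Suppose that the initial Gram matrix, or spectral density with absolutely summable Fourier series, has its eigenvalues in $[1/\kappa,1]$. Then every step multiplies a log-determinant error by at most $1-1/(4\log 4\kappa)$, in every dimension. For matrices of order $n$, $O(\log 2\kappa\cdot\log 2n+\log\log(1/\varepsilon))$ steps suffice. The product of logarithms is necessary when $\kappa\ge16$ and $n$ exceeds a fixed power of $\kappa$. A polylogarithmic bound for policy iteration in discrete-time linear-quadratic control with positive definite weights follows.

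## 1 Introduction

A power iteration on several vectors must keep those vectors apart. The natural power iteration [1] does so with the inverse square root of their Gram matrix, and it finds a principal subspace. To obtain individual eigenvectors, Choi [2] kept only the upper triangular part $\mathcal U_T[\cdot]$ of the Gram matrix. The cheaper of his two normalizers, in equation (17) of [2], is

$$W\longmapsto W\,\{\mathcal U_T[W^TW]\}^{-1}.\tag{1}$$

It needs one matrix product and one triangular solve, but its output is in general not orthogonal. How good a substitute for orthogonalization is it?

If the first $j$ columns are orthogonal, one pass of (1) makes the first $j+1$ orthogonal. So $n-1$ passes orthogonalize $n$ columns. Convergence proofs for related triangular eigensolvers also proceed column by column [3, 4]. Such an argument cannot show that updating all columns together is much faster than treating them in turn.

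In this paper we show that about $\log\kappa\cdot\log n$ passes suffice, where $\kappa$ is the condition number of the initial Gram matrix. This order is attained when $\kappa\ge 16$ and $n$ exceeds a fixed power of $\kappa$. The proof rests on one observation: the angle between the span of the first $j$ columns and the span of the remaining columns never decreases.

The same proof covers Newton's method for the Cholesky factorization, Wilson's method [5, 6] for positive definite spectral densities with absolutely summable Fourier series, and Hewer's policy iteration [7] with positive definite weights. Global convergence and local quadratic convergence of the last two methods are classical. We know of no earlier bound on their initial phase that is polylogarithmic in the conditioning. For policy iteration, the global bound of Fazel et al. [8] is proportional to a condition number.

## 2 Triangular Normalization

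We treat matrices and spectral densities together, in the spirit of [9]. Let $\mathcal A$ be the algebra of functions $Z(z)=\sum_{k\in\mathbb Z}Z_kz^k$ on $|z|=1$, with $Z_k\in\mathbb C^{n\times n}$ and $\sum_k\|Z_k\|<\infty$. Ordinary matrices are the constant functions. Adjoints, inverses, logarithms and the order $\preceq$ are taken pointwise, and $\|\cdot\|$ is the spectral norm. For $G\succ0$ put

$$\tau(Z)=\operatorname{tr}Z_0,\quad \langle a,b\rangle=\tau(a^*b),\quad \|a\|_2^2=\langle a,a\rangle,\quad \|a\|_G^2=\langle a,Ga\rangle .$$

Fix a partition of $\{1,\dots,n\}$ into consecutive blocks. Let $\Delta Z$ be the block diagonal part of $Z_0$. Let $\mathcal U_T[Z]$ be the block upper triangular part of $Z_0$ plus $\sum_{k>0}Z_kz^k$. Define

$$\Phi[Z]=\mathcal U_T[Z]-\tfrac12\Delta Z,$$

so that $\Phi[Z]+\Phi[Z]^*=Z$ for Hermitian $Z$.

The range $\mathcal T$ of $\mathcal U_T$ is an algebra on which $\Delta$ is multiplicative, and $\mathcal T_0=\{Z\in\mathcal T:\Delta Z=0\}$ is an ideal in it. There are two orthogonal decompositions

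$$\mathcal A=\mathcal P\oplus\mathcal F,\qquad(\mathcal P,\mathcal F)=(\mathcal T,\mathcal T_0^*)\ \text{ or }\ (\mathcal T_0,\mathcal T^*).\tag{2}$$

We use two standard facts. First, if $T\in\mathcal T$ and $T+T^*\succ0$, then this inequality extends to the closed disc by the Poisson formula, and Wiener's lemma gives $T^{-1}\in\mathcal T$. Second, if $T^{\pm1}\in\mathcal T$, then $\log|\det T|$ is harmonic in the disc, so

$$\tau\log(T^*GT)=\tau\log G+2\log|\det\Delta T|.\tag{3}$$

Given $A\succ0$ in $\mathcal A$ and a starting factor with $R_0^{\pm1}\in\mathcal T$, consider the iteration

$$G_t=R_t^{-*}AR_t^{-1},\qquad T_t=\Phi[G_t+D_t],\qquad R_{t+1}=D_t^{-1}T_tR_t,\tag{4}$$

with one of two rules:

$$\text{(U)}\quad D_t=\Delta G_t,\qquad\qquad\text{(N)}\quad D_t=I.$$

It is well defined because $T_t+T_t^*=G_t+D_t\succ0$.

Under (U), $T_t=\mathcal U_T[G_t]$. Take $A=Y^TY$, $R_0=I$ and blocks of size one. Scaling the columns of $W$ in (1) only scales the columns of the output. Hence $W_t=YR_t^{-1}$ is the result of $t$ passes of (1) on $Y$, up to positive column scaling.

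Under (N),

$$R_t^*R_{t+1}+R_{t+1}^*R_t=A+R_t^*R_t,$$

which is Newton's method for $R^*R=A$. For nonconstant $A$ it is Wilson's method, used for example in nonparametric Granger causality [10]. The classical scalar result is the following; see [6] for matrix densities.

**Theorem 1 (Wilson [5]).** *Let $A$ be a positive scalar trigonometric polynomial of degree $q$ with real coefficients. Let $R_0$ be a real polynomial of degree at most $q$ with no zeros in the closed disc. Then (N) converges to a spectral factor of $A$, and the convergence is eventually quadratic.*

Our aim is to bound the whole run. We assume

$$\kappa^{-1}I\preceq G_0\preceq I\tag{5}$$

and measure the error by

$$\Psi_t=\log\det D_t-\tau\log G_t .$$

Under (U), multiplying $A$ by a positive scalar changes neither $R_t$ nor $\Psi_t$, so (5) only says that $\kappa$ bounds the condition number. Under (N), it also fixes the scale of $R_0$.

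For blocks of size one, $\Psi_t$ bounds the usual errors. In the setting of (1), let $\theta_j$ be the angle between column $w_j$ of $W_t$ and the $j$th Gram–Schmidt vector $q_j$ of $Y$. Then

$$\sum_j\Big\|\frac{w_j}{\|w_j\|}-q_j\Big\|^2=2\sum_j(1-\cos\theta_j)\le-2\sum_j\log\cos\theta_j=\Psi_t.\tag{6}$$

Under (N), let $R_\star$ be the Cholesky or spectral factor, with $\Delta R_\star$ and $\Delta R_0$ positive. Let $\xi_j$ be the diagonal entries of $\Delta(R_\star R_t^{-1})$. Lemma 1 below gives $G_t\preceq I$, so

$$\|R_\star R_t^{-1}-I\|_2^2\le2\sum_j(1-\xi_j)\le-2\sum_j\log\xi_j=\Psi_t .$$

## 3 The Global Rate

**Theorem 2.** *Assume (5). Under either rule, for every block partition and every $t\ge0$,*

$$0\le\Psi_{t+1}\le\Big(1-\frac1{4\log4\kappa}\Big)\Psi_t,\qquad\Psi_0\le n\log\kappa .$$

Triangular truncation is not a function of the eigenvalues, so the iteration does not reduce to a scalar recursion. We first compute the progress made in one step. Put $H_t=G_t$ under (N), and $H_t=D_t^{-1/2}G_{t+1}D_t^{-1/2}$ under (U).

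**Lemma 1.** *For all $t$, we have $G_t,H_t\preceq I$ and $\Delta G_t,\Delta H_t\succeq\kappa^{-1}I$. Moreover,*

$$\Psi_t=-\tau\log H_t,\qquad\Psi_{t+1}\le\Psi_t-\tau(I-H_t).\tag{7}$$

*Proof.* Let $S_t=T_t^{-1}D_t$, so that $G_{t+1}=S_t^*G_tS_t$. Substituting $G_t=T_t+T_t^*-D_t$ gives

$$D_t-G_{t+1}=(I-S_t)^*D_t(I-S_t).\tag{8}$$

Since $\Delta$ preserves order, induction gives $G_{t+1}\preceq D_t\preceq I$. This proves the upper bounds.

We have $\Delta S_t=I$ under (U), and $\Delta S_t=2(I+\Delta G_t)^{-1}\succeq I$ under (N). Thus for $V=S_0\cdots S_{t-1}$, all singular values of $\Delta V$ are at least one. Hence

$$\Delta G_t=\Delta(V^*G_0V)\succeq\kappa^{-1}\Delta(V^*V)\succeq\kappa^{-1}(\Delta V)^*\Delta V\succeq\kappa^{-1}I .$$

The bound on $\Delta H_t$ follows because $D_t\preceq I$.

Under (N), the equality in (7) is the definition of $\Psi_t$, and (3) gives

$$\Psi_{t+1}-\Psi_t=2\log\det\tfrac12(I+\Delta G_t)\le\tau(G_t-I).$$

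Under (U), (3) gives $\tau\log G_{t+1}=\tau\log G_t$. Therefore $\Psi_t=-\tau\log H_t$ and $\Psi_{t+1}-\Psi_t=\log\det\Delta H_t\le\tau(H_t-I)$. ∎

Inequality (7) is weak if most of $\Psi_t$ comes from a few extremely small eigenvalues. The next two lemmas exclude this.

Call $G\succ0$ *$\kappa$-separated* if, for both decompositions (2),

$$\|b\|_G^2\le\kappa\,\|a+b\|_G^2\qquad(a\in\mathcal P,\ b\in\mathcal F).\tag{9}$$

Minimizing over scalar multiples of $a$ shows that (9) is equivalent to

$$|\langle a,Gb\rangle|^2\le(1-\kappa^{-1})\|a\|_G^2\|b\|_G^2 .$$

So (9) also holds with $\|a\|_G^2$ on the left. For a Gram matrix, (9) bounds the angle between the spans of leading and trailing columns. For a density, it bounds the Helson–Szegő angle between past and future [11].

**Lemma 2.** *Every $G_t$ and every $H_t$ is $\kappa$-separated.*

*Proof.* By (5) and orthogonality,

$$\|b\|_{G_0}^2\le\|b\|_2^2\le\|a+b\|_2^2\le\kappa\|a+b\|_{G_0}^2 .$$

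Left multiplication by a constant block diagonal matrix preserves $\mathcal P$ and $\mathcal F$, so congruence by an invertible one preserves (9). It therefore suffices to pass from $G=T+T^*-D$ to $G'=T^{-*}GT^{-1}$, where $T=T_t$ and $D=D_t$.

Let $a\in\mathcal P$ and $b\in\mathcal F$. Write $y=T^{-1}b=e+c$ with $e\in\mathcal P$ and $c\in\mathcal F$. Since $T^{\pm1}\mathcal P\subset\mathcal P$ and $\mathcal P\perp\mathcal F$,

$$\langle y,Ty\rangle=\langle c,b\rangle=\langle c,Tc\rangle,\qquad\langle y,Dy\rangle=\langle c,Dc\rangle+\langle e,De\rangle .$$

Hence $\|b\|_{G'}^2=\|y\|_G^2=\|c\|_G^2-\langle e,De\rangle$. As $e+T^{-1}a\in\mathcal P$, separation of $G$ gives

$$\|b\|_{G'}^2\le\|c\|_G^2\le\kappa\,\|c+e+T^{-1}a\|_G^2=\kappa\,\|a+b\|_{G'}^2 .\qquad∎$$

The identity used here is a form of the energy identity for Gauss–Seidel sweeps. The next lemma plays the role of the reverse Hölder inequality for weights [12].

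**Lemma 3.** *Let $H\in\mathcal A$ be $\kappa$-separated, with $H\preceq I$ and $\Delta H\succeq\kappa^{-1}I$. Then*

$$\Delta(H^{-1})\preceq4\kappa^2I,\qquad-\tau\log H\le4\log(4\kappa)\,\tau(I-H).$$

*Proof.* By separation, the projections $\mathcal U_T$ and $\mathcal U_T-\Delta$ have norm at most $\sqrt\kappa$ for $\|\cdot\|_H$. Taking their average and their difference gives

$$\|\Phi[Z]\|_H^2\le\kappa\|Z\|_H^2,\qquad\|\Delta Z\|_H^2\le4\kappa\|Z\|_H^2 .\tag{10}$$

Let $N=\Delta(H^{-1})$. For constant block diagonal $E$, the second inequality with $Z=H^{-1}E$ reads

$$\operatorname{tr}\big(E^*N(\Delta H)NE\big)\le4\kappa\operatorname{tr}(E^*NE).$$

Since $E$ is arbitrary, $\kappa^{-1}N^2\preceq N(\Delta H)N\preceq4\kappa N$. This proves the first claim.

For the second, write

$$r=\tau(I-H),\qquad\psi=-\tau\log H,\qquad v=\tau(H^{-1}-I).$$

Take $\beta=1/(4\kappa^2)$, $Z=\beta(H^{-1}-I)\succeq0$ and $S=I+\Phi[Z]$. Then $S+S^*\succ0$, and $0\preceq\Delta Z\preceq I$ by the first claim. Since $2\log(1+x/2)\ge3x/4$ on $[0,1]$, equation (3) gives

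$$\tau\log(S^*HS)=-\psi+2\log\det(I+\tfrac12\Delta Z)\ge-\psi+\tfrac34\beta v .$$

On the other hand, $\|Z\|_H^2=\beta^2\tau\big((I-H)^2H^{-1}\big)\le\beta^2v$. Using $\log x\le x-1$ and (10),

$$\tau\log(S^*HS)\le\tau(H-I)+\tau(HZ)+\|\Phi[Z]\|_H^2\le-r+\beta r+\kappa\beta^2v\le\tfrac14\beta v .$$

Comparing the two estimates yields

$$v\le8\kappa^2\psi .\tag{11}$$

Finally, for $0<\mu\le1$ and $\lambda>0$,

$$\log\frac1\mu\le(1-\mu)\Big(1+\log\frac1\mu\Big)\le(1-\mu)\Big(\log\lambda+\frac1{\lambda\mu}\Big).$$

Applied to the eigenvalues of $H$, this gives $\psi\le r\log\lambda+v/\lambda$. With $\lambda=16\kappa^2$, the last term is at most $\psi/2$ by (11). Thus $\psi\le4r\log4\kappa$. ∎

*Proof of Theorem 2.* By Lemmas 1 and 2, Lemma 3 applies to $H_t$. It gives $\tau(I-H_t)\ge\Psi_t/(4\log4\kappa)$, which we insert in (7). Nonnegativity follows from $H_t\preceq I$, and the bound on $\Psi_0$ from (5). ∎

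For matrices we can combine this rate with the quadratic phase.

**Theorem 3.** *Let $A$ and $R_0$ be constant matrices satisfying (5), and let $0<\varepsilon\le1/4$. Under either rule, $\Psi_t\le\varepsilon$ whenever*

$$t\ge4\log(4\kappa)\log n+2\log\kappa+\log_2\log_2(1/\varepsilon)+8.\tag{12}$$

*Proof.* By Theorem 2, $\Psi_t\le\log\kappa$ after $\lceil4\log(4\kappa)\log n\rceil$ steps.

If $\tau(I-H_t)\le1/2$, all eigenvalues of $H_t$ are at least $1/2$, and therefore

$$\Psi_t\le2\tau(I-H_t).\tag{13}$$

So by (7), each step lowers $\Psi_t$ by at least $\frac12\min(1,\Psi_t)$. After $\lceil2\log\kappa\rceil+5$ further steps, $\Psi_t\le1/32$.

It remains to show that $\Psi_t\le1/4$ implies $\Psi_{t+1}\le16\Psi_t^2$. Put $\hat G_t=D_t^{-1/2}G_tD_t^{-1/2}$ and $\hat T=I+\Phi[\hat G_t-I]$. Since $\hat T+\hat T^*\succeq I$, we have $\|\hat T^{-1}\|\le2$. By (8),

$$\tau\big(I-D_t^{-1/2}G_{t+1}D_t^{-1/2}\big)=\|\hat T^{-1}\Phi[\hat G_t-I]\|_2^2\le2\|\hat G_t-I\|_2^2 .\tag{14}$$

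Also $\|I-H_t\|_2\le\tau(I-H_t)\le\Psi_t$.

Under (N), (14) gives $\tau(I-H_{t+1})\le2\Psi_t^2$. Under (U), $\hat G_{t+1}$ has the same eigenvalues as $(\Delta H_t)^{-1/2}H_t(\Delta H_t)^{-1/2}$, and $\Delta H_t\succeq I/2$. Hence $\|\hat G_{t+1}-I\|_2\le2\|H_t-\Delta H_t\|_2\le2\Psi_t$, and (14) at time $t+1$ gives $\tau(I-H_{t+1})\le8\Psi_t^2$.

In both cases (13) applies at time $t+1$ and gives $16\Psi_{t+1}\le(16\Psi_t)^2$. Another $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps finish the proof. ∎

We draw two consequences. The first concerns the power iteration.

**Corollary 1.** *Let $C$ be a real nonsingular matrix with condition number $\chi$, let $W(0)$ have $n$ orthonormal columns, and let $0<\varepsilon\le1/4$. Obtain $W(k+1)$ from $CW(k)$ by $t$ passes of (1), followed by scaling the columns to unit length. If $t$ satisfies (12) with $\kappa=9\chi^2$, then every $W(k)$ is within Frobenius distance $\sqrt\varepsilon$ of the $k$th iterate of QR-based orthogonal iteration.*

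*Proof.* The matrix $W(k)$ equals $C^kW(0)$ times an upper triangular matrix with positive diagonal. Its orthonormal factor is therefore that iterate. If the claim holds at $k$, then $CW(k)$ has condition number at most $3\chi$. Theorem 3 and (6) give the claim at $k+1$. ∎

The second concerns the real system $x_{k+1}=Fx_k+Bu_k$, with $u_k\in\mathbb R^n$ and cost $\sum_k(x_k^TQx_k+u_k^T\Omega u_k)$. Policy iteration updates the feedback $u=-K_tx$ by

$$F_t=F-BK_t,\qquad P_t=Q+K_t^T\Omega K_t+F_t^TP_tF_t,$$

$$K_{t+1}=(\Omega+B^TP_tB)^{-1}B^TP_tF .$$

We use Hewer's theorem [7]: if $Q,\Omega\succ0$ and $F_0$ has spectral radius below one, then so does every $F_t$, and $P_t$ decreases to the optimal cost matrix $P_\star$. The link between this problem and spectral factorization is classical [13].

**Theorem 4.** *Suppose that $K_0$ is stabilizing, $Q\succeq I$, $\Omega\succeq I$, and $\|P_0\|,\|B\|,\|\Omega\|\le\Gamma$, where $\Gamma\ge2$. For $0<\varepsilon\le1/4$, we have $\|P_t-P_\star\|\le\varepsilon$ after*

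$$O\big(\log\Gamma\cdot\log(n\Gamma)+\log\log(1/\varepsilon)\big)$$

*steps. The implied constant is absolute, so the bound does not depend on the state dimension.*

*Proof.* Use a single block, and define $D_t=\Omega+B^TP_tB$,

$$L_t=z(I-zF_t)^{-1}B,\qquad G_t=L_t^*QL_t+(I-K_tL_t)^*\Omega(I-K_tL_t).$$

On the circle, $z^{-1}L_t=F_tL_t+B$ gives $L_t^*P_tL_t=(F_tL_t+B)^*P_t(F_tL_t+B)$. Substituting the equation for $P_t$ yields

$$G_t=D_t+D_t(K_{t+1}-K_t)L_t+\big(D_t(K_{t+1}-K_t)L_t\big)^* .$$

Hence $\Delta G_t=D_t$, and $V:=D_t^{-1}\mathcal U_T[G_t]=I+(K_{t+1}-K_t)L_t$.

From $(I-zF_{t+1})L_t=zBV$ we get $L_{t+1}V=L_t$ and $(I-K_{t+1}L_{t+1})V=I-K_tL_t$. So $V^*G_{t+1}V=G_t$. Thus $G_t$ is the sequence (4) under rule (U), with $A=G_0$ and $R_0=I$.

Since $I\preceq P_t\preceq\Gamma I$, the equation for $P_t$ gives $\|Q\|,\|K_t\|^2\le\Gamma$ and $F_t^TP_tF_t\preceq(1-1/\Gamma)P_t$. Therefore

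$$\|F_t^k\|^2\le\Gamma(1-1/\Gamma)^k,\tag{15}$$

and so $G_0\preceq\Gamma^{O(1)}I$. The identity $I=K_0L_0+(I-K_0L_0)$ and the Cauchy–Schwarz inequality give $G_0\succeq(1+\Gamma)^{-1}I$. Thus Theorem 2 applies with $\kappa=\Gamma^{O(1)}$.

Mark limits by a star and put $E_t=P_t-P_\star\succeq0$. As $\tau\log G_t$ is constant and $\Psi_t\to0$,

$$\Psi_t=\log\det D_t-\log\det D_\star,\qquad\text{so}\qquad\|B^TE_tB\|\le\|D_\star\|(e^{\Psi_t}-1).\tag{16}$$

Direct substitution and completion of the square give the standard identities

$$K_{t+1}-K_\star=D_t^{-1}B^TE_tF_\star,$$

$$E_{t+1}=\sum_{k\ge0}(F_{t+1}^k)^T(K_{t+1}-K_\star)^TD_\star(K_{t+1}-K_\star)F_{t+1}^k .$$

Using (15), $D_t\succeq I$, $\|D_\star\|\le2\Gamma^3$ and $\|B^TE_t\|^2\le\|B^TE_tB\|\|E_t\|$, we obtain

$$\|E_{t+1}\|\le2\Gamma^6\|B^TE_tB\|\,\|E_t\|\le2\Gamma^8\|E_t\|^2 .$$

Since $\|E_t\|\le\Gamma$, the first inequality, (16) and Theorem 2 give $\|E_t\|\le1/(4\Gamma^8)$ after $O(\log\Gamma\cdot\log(n\Gamma))$ steps. The second inequality then gives quadratic convergence. ∎

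## 4 Worst-Case Examples

One family of examples shows that the products of logarithms above are necessary. A step turns the phase of a scalar factor by less than $\pi/2$, while a well-conditioned factor can have a very large phase.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

*(a) Let $\kappa\ge16$ and $0<\delta\le1/2$. There is a scalar trigonometric polynomial $A$ of degree at most $q=\lceil\delta^{-1}\log(\kappa/\delta)\rceil$, with $\kappa^{-1}\le A\le1$, for which both rules, started from $R_0=1$, have $\Psi_t\ge\delta$ whenever*

$$t\le t_*:=\pi^{-2}\log(\kappa/4)\log(1/\delta)-2 .$$

*(b) Let $\kappa\ge16$ and $n\ge\kappa^{c_2}$. There is a real $n\times n$ matrix $A$ with $\kappa^{-1}I\preceq A\preceq I$ for which both rules, with $R_0=I$ and blocks of size one, have $\Psi_t\ge1$ whenever $t\le c_1\log\kappa\log n$.*

*(c) For every sufficiently large $\Gamma$, some single-input system of state dimension at most $\Gamma$ satisfies the hypotheses of Theorem 4 and has $\|P_t-P_\star\|\ge1$ whenever $t\le c_1\log^2\Gamma$.*

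*Proof of (a).* Put

$$a=\frac{\log(\kappa/4)}{2\pi},\qquad f(z)=\exp\big(2a\arctan(e^{-\delta}z)\big).$$

Since $|\operatorname{Re}\arctan|<\pi/4$ in the unit disc, $e^{-\pi a/2}\le|f|\le e^{\pi a/2}$ for $|z|<e^\delta$. By Cauchy's estimates, the real Taylor polynomial $f_q$ of degree $q$ satisfies

$$|f_q/f-1|\le e^{\pi a}e^{-q\delta}/\delta\le1/3\qquad(|z|\le1).$$

Thus $p=\frac34e^{-\pi a/2}f_q$ satisfies $\kappa^{-1}\le|p|^2\le1$ on the closed disc. Take $A=|p|^2$.

Let $x_t=p/R_t$ and $\eta_t=\log\big(\|x_t\|_2^2/x_t(0)^2\big)$. By (3), $\eta_t=\log\Delta G_t-\tau\log G_t\le\Psi_t$. We show that $\eta_t\ge\delta$ for $t\le t_*$.

Suppose $\eta_t<\delta$. The Cauchy–Schwarz inequality for the Taylor series gives

$$\Big|\frac{x_t(z)}{x_t(0)}-1\Big|^2\le(e^{\eta_t}-1)\frac{|z|^2}{1-|z|^2}<1\qquad(|z|\le e^{-\delta}).$$

Up to a positive constant, $f$ is the product of $x_t$, $f/f_q$ and $T_0,\dots,T_{t-1}$. Each of these $t+2$ factors is positive at $0$ and has positive real part on the segment from $0$ to $ie^{-\delta}$. So the continuous argument of $f$ at the endpoint is less than $(t+2)\pi/2$. But that argument equals

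$$2a\operatorname{artanh}(e^{-2\delta})=a\log\coth\delta\ge a\log(1/\delta).$$

Hence $t>t_*$.

*Proof of (b).* Take $p=\sum_kp_kz^k$ from (a), with $\delta$ to be chosen. Let $Y$ be the $n\times n$ upper triangular Toeplitz matrix with $Y_{ij}=p_{j-i}$. Its inverse has symbol $1/p$, so $A=Y^TY$ satisfies (5). Put $X_t=YR_t^{-1}$.

Use bars for the Toeplitz matrices of the scalar iterates in (a), indexed by all integers up to $n$. They satisfy the same recursion (4). We compare the two sequences away from the first row. Below, $M\ge2$ is a sufficiently large fixed power of $\kappa q$, independent of $t$ and $n$.

*Bandwidth and norms.* From (4),

$$R_t^TD_tR_{t+1}=A+R_t^TD_tR_t-R_{t+1}^TD_tR_t .$$

If $R_t$ has upper bandwidth at most $q$, so does the right side. Since $(R_t^TD_t)^{-1}$ is lower triangular, so does $R_{t+1}$.

Lemma 1 gives $\|X_t\|\le1$, and hence $\|R_t^{-1}\|\le\sqrt\kappa$. Also $R_tR_t^T\preceq G_t^{-1}$, so Lemma 3 applied to $G_t$ bounds every entry of $R_t$ by $2\kappa$. Thus $\|R_t\|^2\le s:=4\kappa^2(q+1)^2$. The same arguments, applied to the symbols, give these bounds for the barred matrices.

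*Decay.* We use the standard decay argument for inverses of band matrices (compare [14]). In the series

$$X_t=s^{-1}YR_t^T\sum_{k\ge0}\big(I-R_tR_t^T/s\big)^k,$$

term $k$ has norm at most $(1-1/(\kappa s))^k$ and upper bandwidth at most $(k+1)q$. So for every integer $w\ge1$, the part of column $j$ in rows $i<j-w$ has norm at most $Me^{-w/M}$. The same holds for $\bar X_t$.

*Comparison.* Let $J_t=\{1+tw,\dots,n\}$, and let $d_t$ be the largest absolute entry of $R_t-\bar R_t$ on $J_t\times J_t$. Then $d_0=0$.

Restriction to an interval respects products and inverses of upper triangular matrices. The restrictions of $X_t$ and $\bar X_t$ to $J_t$ therefore differ in norm by at most $\kappa(q+1)d_t$. Pad the columns of $X_t$ with zeros. By the decay estimate, the columns of $X_t$ and $\bar X_t$ with any index in $J_{t+1}$ differ by at most $M(d_t+e^{-w/M})$.

These columns have norm at most one, so twice that bound holds for the entries of $G_t-\bar G_t$ on $J_{t+1}\times J_{t+1}$. Entry $(i,j)$ of $R_{t+1}=D_t^{-1}T_tR_t$ is a sum of at most $q+1$ terms, with all indices between $i$ and $j$. The entries of the three factors are bounded by $\kappa$, $1$ and $2\kappa$. After enlarging $M$, we obtain

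$$d_{t+1}\le M(d_t+e^{-w/M}).$$

By induction, the columns with index in $J_{t+1}$ differ by at most $(2M)^{t+1}e^{-w/M}$. We can choose $w\le(\kappa/\delta)^{O(1)}$ so that this is at most $\delta/(8\sqrt\kappa)$ for all $t\le t_*$.

*Conclusion.* Let $y_j$ be column $j$ of $X_t$ and $y_{jj}$ its diagonal entry. Under either rule,

$$\Psi_t\ge\sum_j\log\big(\|y_j\|^2/y_{jj}^2\big),$$

and all terms are nonnegative. For a column of $\bar X_t$, the corresponding term is $\eta_t\ge\delta$.

The diagonal entries of $R_t$ and $\bar R_t$ lie in $(0,1]$, so $\kappa^{-1/2}\le y_{jj}\le\|y_j\|\le1$ in both sequences. Hence each term with $j\in J_{t+1}$ is at least $\delta-4\sqrt\kappa\cdot\delta/(8\sqrt\kappa)=\delta/2$.

For an absolute $c_0$, the condition $n\ge(\kappa/\delta)^{c_0}$ ensures $|J_{t+1}|\ge2/\delta$, and so $\Psi_t\ge1$, for all $t\le t_*$. Choose $\delta=n^{-1/(2c_0)}$. For sufficiently large $c_2$, this condition holds and $t_*\ge c_1\log\kappa\log n$.

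*Proof of (c).* Use (a) with $\kappa=\Gamma^{1/5}$ and $\delta=1/\kappa$. Then $\kappa\le q+2\le\kappa^2/2$. Let $F$ be the downward shift on $\mathbb R^{q+1}$, let $B$ be the first coordinate vector, and take $\Omega=1$ and $K_0=0$. Then $L_0=(z,\dots,z^{q+1})^T$.

By the Fejér–Riesz theorem there is a real vector $h$ with $|h^TL_0|^2=(q+2)(\kappa|p|^2-1)$. With $Q=I+hh^T$, we get $G_0=(q+2)\kappa|p|^2$ and

$$\|P_0\|\le(q+1)\big(1+(q+2)\kappa\big)\le\Gamma .$$

Moreover $D_\star=\exp(\tau\log G_0)\ge q+2$. By (16) and (a),

$$\|P_t-P_\star\|\ge D_t-D_\star=D_\star(e^{\Psi_t}-1)\ge(q+2)\delta\ge1$$

for all $t\le\pi^{-2}\log(\kappa/4)\log\kappa-2$. ∎

## 5 Discussions

Although each column in (1) depends only on itself and its predecessors, the normalizer orthogonalizes $n$ columns in a number of passes that is logarithmic in $n$ for fixed conditioning. In the range of Theorem 5(b), the worst-case count for fixed small error is $\Theta(\log\kappa\cdot\log n)$. Newton's method for the symmetric (polar) normalization acts on each singular value separately, and its count does not depend on $n$ [15]. The factor $\log n$ is thus what these iterations pay for preserving the order of the columns, which is the property that removes the rotation ambiguity.

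All results are for exact arithmetic and positive definite data. Some restriction on $n$ is needed in Theorem 5(b), since rule (U) terminates after $n-1$ steps, but we have not found the best one. Corollary 1 uses several passes per multiplication by $C$. We make no claim about the single-pass iteration or about the square-root normalizer of [2].
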